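# PERFECT DUALITY BY SEPARATING A POLYTOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin showed that a convex program with real-valued functions on $R^n$ is in perfect duality with a limiting Lagrange program, with no constraint qualification. He deduced this from a theorem on linear programs having arbitrarily many constraints and finitely supported unknowns. This note gives a short, self-contained proof of both results. Each linear inequality required of the multipliers is encoded by one test point, and a single least squares problem separates the test points from the constraint region. No conjugate functions, recession directions or earlier duality theorems are used. The conclusion is that the primal and dual values are equal, possibly infinite, whenever either program is feasible. The further assertion that two consistent programs have finite values holds provided a dual of value $-\infty$ is counted as inconsistent. An example shows that this proviso is necessary.

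## 1. *Introduction.*

Our subject is the following pair of extremal problems, in which $g_0,\ldots,g_p$ are real-valued convex functions on $R^n$.

*Program P. Find*

$$M_P=\inf\{g_0(z): g_j(z)\le 0,\ j=1,\ldots,p\}.$$

Its dual is formed from a Lagrange function that carries an additional linear term,

$$L(z,\lambda)=g_0(z)+\sum_{j=1}^p\lambda_jg_j(z)+\sum_{j=1}^n\lambda_{-j}z_j .$$

*Program Q. Find*

$$M_Q=\lim_{\nu\to\infty}\ \sup_\lambda\ \inf_z L(z,\lambda),$$

*where at stage $\nu=1,2,\ldots$ the multipliers must satisfy*

$$\inf_z L(z,\lambda)>-\infty,\qquad \lambda_j\ge0\quad(1\le j\le p),\qquad |\lambda_{-j}|\le 1/\nu\quad(1\le j\le n).$$

Throughout, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A program is *feasible* if its constraints can be met, at every stage if it has stages. A minimizing program is *consistent* if its value is less than $+\infty$, and a maximizing program is *consistent* if its value is greater than $-\infty$. A consistent program is feasible. Section 2 compares these terms with Duffin's.

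DEFINITION. Two programs are in *perfect duality* if

(a) each is consistent whenever the other is consistent with a finite value, and

(b) their values are finite and equal whenever both are consistent.

We shall prove that *$M_P=M_Q$ whenever P or Q is feasible.* Perfect duality follows at once. In (a) the common value is finite, so both programs are consistent. In (b) the common value is neither $+\infty$ nor $-\infty$.

Duffin [6] obtains the perfect duality of P and Q from his key Theorem 1, which concerns an infinite linear program A and a bilinear program E. We prove that theorem for the same infinite index sets. The idea is as follows. If a functional $\lambda$ is smaller at a point $x^*-u$ than at a point $x^*$, then $\lambda\cdot u>0$. We therefore start from a feasible point $x^*$ and step back along one vector $u$ for each inequality that the dual imposes. The points so obtained span a polytope that misses the constraint region. Any strictly separating functional, once scaled, is then an admissible multiplier.

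Duffin's proof uses three intermediate programs and two applications of his duality theorem in locally convex spaces [5]. Borwein [3] derived and extended the results by convex duality theory. Blair, Duffin and Jeroslow [2] and Pomerol [12] carried the duality approach over to minimax problems. Jeroslow [9] allowed infinitely many convex constraints, and Borwein [4] obtained Jeroslow's formula from Helly's theorem and results on perturbed programs. Karney and Morley [10] argued from recession conditions. These descriptions follow the authors' abstracts and the account of Goberna and Volle [7]. Finite linear programming duality was used as a basis for convex duality by Magnanti [11] and Blair [1]. Several of these papers contain extensions that are not attempted here.

The contribution of this note is the choice of test points in Section 4, which I have not seen elsewhere. The Separation Lemma is a special case of a classical theorem, and its proof uses the familiar device of taking least squares residuals as a certificate of infeasibility (see, for example, [8]). The weak duality estimate and the reductions in Sections 5–7 are essentially Duffin's. All of them are proved below.

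## 2. *Feasible and consistent programs.*

The limit may also be placed on the primal side. This gives Duffin's second pair of programs.

*Program P\*. Find*

$$M_{P^*}=\lim_{\nu\to\infty}w_\nu,\qquad w_\nu=\inf\{g_0(z): g_j(z)\le1/\nu,\ j=1,\ldots,p\}.$$

*Program Q\*. Find*

$$M_{Q^*}=\sup_\lambda\ \inf_z\Big[g_0(z)+\sum_{j=1}^p\lambda_jg_j(z)\Big]$$

*over those $\lambda\ge0$ for which the infimum exceeds $-\infty$.*

For a program without stages, feasibility and consistency coincide. For P\*, our definition of consistency is that of [6]. For Q, however, the 1972 report [6] asks only for feasibility, and on that reading the word "finite" in (b) is false.

To see this, take $n=p=1$, $g_1=0$, and

$$g_0(z)=-z\quad(z\le0),\qquad g_0(z)=-\log(1+z)\quad(z\ge0).$$

The function $g_0$ is convex, and $g_0(z)+z/\nu$ is bounded below for every $\nu$. Thus P and Q are both feasible, although $M_P=-\infty$. The construction in Section 6 turns this into an example for A and E as well.

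Our convention therefore loses nothing that is true. Since equality of the values is proved under feasibility alone, property (a) and the equality in (b) hold on either reading.

## 3. *The linear program and a separation lemma.*

Let $J$ be a set of integers containing $0$. In Theorem 1 of [6] it is the set of all integers. Let $X$ be the space of real vectors $(x_j)_{j\in J}$ with finitely many nonzero coordinates, and let $e_j$ be its unit vectors. For any $\lambda\in R^J$ and $x\in X$ write $\lambda\cdot x=\sum_j\lambda_jx_j$.

Given $a_i\in R^J$ and $c_i\in R$ for $i$ in an arbitrary set $I$, put

$$\Omega=\{x\in X: a_i\cdot x\ge c_i\text{ for all }i\in I\},\qquad K=\{x\in X: x_j\le0\text{ for all }j>0\}.$$

*Program A. Find*

$$M_A=\inf\{x_0: x\in\Omega\cap K\}.$$

**Separation Lemma.** *Let $T\subset X$ be a nonempty finite set whose convex hull misses $\Omega$. Then there are $\lambda\in R^J$ and $\sigma\in R$ such that*

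$$\lambda\cdot q<\sigma\le\lambda\cdot x\qquad\text{for all } q\in T \text{ and all } x\in\Omega. \tag{1}$$

*Proof.* The hull $C$ is a compact set in a finite-dimensional space. It is covered by the open sets $\{a_i\cdot x<c_i\}$, and hence by those with $i$ in some finite set $F$. Let $b$ minimize over $C$ the continuously differentiable function

$$\varphi(x)=\tfrac12\sum_{i\in F}\big[\max(c_i-a_i\cdot x,\,0)\big]^2 .$$

The residuals $y_i=\max(c_i-a_i\cdot b,\,0)$, $i\in F$, are nonnegative and not all zero. Put $\lambda=\sum y_ia_i$ and $\sigma=\sum y_ic_i$. Then $\lambda\cdot x\ge\sigma$ on $\Omega$. For $q\in T$, the derivative of $\varphi$ at $b$ in the direction $q-b$ is $\lambda\cdot b-\lambda\cdot q$, and it is nonnegative. Hence

$$\lambda\cdot q\le\lambda\cdot b=\sigma-\sum y_i^2<\sigma .\qquad\blacksquare$$

The pair $(\lambda,\sigma)$ may be multiplied by any positive number without disturbing (1).

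## 4. *The bilinear dual.*

Write $m(\lambda)=\inf_{x\in\Omega}\lambda\cdot x$. Let $\Lambda_\nu$ be the set of $\lambda\in R^J$ such that

$$|\lambda_0-1|\le1/\nu,\qquad |\lambda_j|\le1/\nu\quad(-\nu\le j<0),\qquad \lambda_j\ge-1/\nu\quad(0<j\le\nu).$$

Here and below the indices $j$ belong to $J$.

*Program E. Find*

$$M_E=\lim_{\nu\to\infty}v_\nu,\qquad v_\nu=\sup\{m(\lambda):\lambda\in\Lambda_\nu,\ m(\lambda)>-\infty\}.$$

The limit exists because the sets $\Lambda_\nu$ decrease. It is useful to describe them by the finite set of directions

$$D_\nu=\{0\}\cup\{\pm e_j:-\nu\le j<0\}\cup\{e_j:0<j\le\nu\}.$$

Thus $\lambda\in\Lambda_\nu$ exactly when

$$|\lambda_0-1|\le1/\nu\quad\text{and}\quad\lambda\cdot d\ge-1/\nu\ \text{ for all } d\in D_\nu. \tag{2}$$

Each $d\in D_\nu$ has $d_0=0$, and $-d$ lies in the convex cone $K$. The vectors $\pm e_0$ also lie in $K$.

**Weak Duality Lemma.** $M_E\le M_A$.

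*Proof.* Let $x\in\Omega\cap K$, and take $\nu$ so large that $x_j=0$ for $|j|>\nu$. For $\lambda\in\Lambda_\nu$, a term by term estimate gives

$$m(\lambda)\le\lambda\cdot x\le x_0+\nu^{-1}\sum_j|x_j|.$$

Therefore $M_E\le x_0$. $\blacksquare$

**THEOREM 1.** *If A or E is feasible, then $M_A=M_E$ in $[-\infty,+\infty]$. In particular, A and E are in perfect duality.*

*Proof. Case 1: A is feasible.* By weak duality it suffices to show that $v_\nu>t$ for every $\nu$ and every real $t<M_A$. Choose $x^*\in\Omega\cap K$, put $h=x_0^*-t>0$, and take as test points

$$te_0\qquad\text{and}\qquad q_d=x^*-h(e_0+\nu d),\quad d\in D_\nu .$$

They all lie in the convex set $\{x\in K:x_0=t\}$, which misses $\Omega$ because $t<M_A$. So there is a pair $(\lambda,\sigma)$ satisfying (1). The inequality $\lambda\cdot q_d<\lambda\cdot x^*$ says that

$$\lambda_0+\nu\,\lambda\cdot d>0\qquad(d\in D_\nu).$$

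Taking $d=0$ gives $\lambda_0>0$, so we may scale the pair to make $\lambda_0=1$. Then $\lambda\in\Lambda_\nu$ by (2). The remaining test point $te_0$ gives $t<\sigma\le m(\lambda)\le v_\nu$.

*Case 2: A is infeasible and E is feasible.* Now $K$ misses $\Omega$, and we must show that $v_\nu=+\infty$ for every $\nu$. Choose $\mu\in\Lambda_{2\nu}$ with $m(\mu)>-\infty$. Given $s>0$, take as test points

$$-2\nu s\,d,\qquad d\in D_\nu\cup\{e_0,-e_0\}.$$

They lie in $K$, so again some pair satisfies (1). Taking $d=0$ gives $\sigma>0$, and we scale the pair to make $\sigma=s$. Then $\lambda\cdot d>-1/(2\nu)$ for all the listed $d$, so $\lambda+\mu\in\Lambda_\nu$ by (2). Consequently

$$v_\nu\ge m(\lambda+\mu)\ge s+m(\mu),$$

and $s$ is arbitrary. $\blacksquare$

The last step, adding a separating functional to a known multiplier, is the standard way of tilting a vertical hyperplane; compare the proof of Theorem 12.1 in [13].

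The main theorem is now proved. The remaining sections translate it into statements about convex functions.

## 5. *Programs on a closed convex set.*

Let Program $E^1$ be Program E with the additional constraint $\lambda_0=1$.

**COROLLARY 1.** *If A or $E^1$ is feasible, then $M_A=M_{E^1}$. When $J$ is finite, $\Omega$ may be any closed convex subset of $R^J$.*

*Proof.* Weak duality still holds, and the multiplier built in Case 1 already has $\lambda_0=1$. Suppose that A is infeasible and $E^1$ is feasible. Then E is feasible, and Case 2 gives $\lambda\in\Lambda_{\nu+1}$ with $m(\lambda)$ positive and as large as we please. Since $\nu/(\nu+1)\le\lambda_0\le2$, we have $\lambda/\lambda_0\in\Lambda_\nu$ and $m(\lambda/\lambda_0)\ge m(\lambda)/2$. Thus $M_{E^1}=+\infty$.

For the second assertion, let $\Omega$ be nonempty, closed and convex. If $u\notin\Omega$ and $w$ is the point of $\Omega$ nearest to $u$, then the inequality $(w-u)\cdot x\ge(w-u)\cdot w$ holds on $\Omega$ and fails at $u$. So $\Omega$ is defined by linear inequalities. The empty set is defined by $0\cdot x\ge1$. $\blacksquare$

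We shall also use the following observation. Suppose that $\Omega$ is nonempty, and that increasing a coordinate $x_j$ with $j>0$ never leads out of $\Omega$. Letting that coordinate tend to $+\infty$ shows that

$$m(\lambda)=-\infty\quad\text{if }\lambda_j<0\text{ for some }j>0. \tag{3}$$

## 6. *The duality of P and Q.*

**COROLLARY 2.** *If P or Q is feasible, then $M_P=M_Q$. In particular, P and Q are in perfect duality.*

*Proof.* Take $J=\{-n,\ldots,p\}$, write $z=(x_{-1},\ldots,x_{-n})$, and let

$$\Omega=\{x: g_j(z)\le x_j,\ j=0,\ldots,p\}.$$

This set is nonempty and convex. It is closed because a real-valued convex function on $R^n$ is continuous [13, Corollary 10.1.1]. A point of $\Omega\cap K$ gives a feasible $z$ for P with $g_0(z)\le x_0$. Conversely, a feasible $z$ gives a point of $\Omega\cap K$ on setting $x_j=g_j(z)$. Hence A and P are feasible together and have the same value.

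Let $\lambda_0=1$. By (3), we can have $m(\lambda)>-\infty$ only if $\lambda_1,\ldots,\lambda_p\ge0$. In that case the best choice for a given $z$ is $x_j=g_j(z)$, so $m(\lambda)=\inf_zL(z,\lambda)$. Thus $E^1$ and Q coincide at every stage $\nu\ge\max(n,p)$, and Corollary 1 applies. $\blacksquare$

## 7. *The duality of P\* and Q\*.*

**COROLLARY 3.** *If P\* or Q\* is consistent, then $M_{P^*}=M_{Q^*}$. In particular, P\* and Q\* are in perfect duality.*

*Proof.* Take $J=\{0,\ldots,p\}$, and let $\Omega$ be the closure of the convex set

$$\Omega^\circ=\{x:\text{ some } z \text{ satisfies } g_j(z)\le x_j \text{ for } j=0,\ldots,p\}.$$

A linear function has the same infimum on $\Omega$ as on $\Omega^\circ$. Hence (3) and the choice $x_j=g_j(z)$ identify every stage of $E^1$ with Q\*. By Corollary 1 it remains to show that $M_A=M_{P^*}$.

Let $x\in\Omega\cap K$. Some point of $\Omega^\circ$ is within $1/\nu$ of $x$ in every coordinate, so $w_\nu\le x_0+1/\nu$. This gives $M_{P^*}\le M_A$.

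Conversely, let $t>M_{P^*}$ be real. The $w_\nu$ are nondecreasing, so $w_\nu<t$ and $(t,1/\nu,\ldots,1/\nu)\in\Omega^\circ$ for every $\nu$. Therefore $(t,0,\ldots,0)\in\Omega\cap K$, and $M_A\le t$. $\blacksquare$

We close by comparing the proof with the shortest earlier route known to me, which is conjugate duality (see [3], and the use made of it in [7]). That route introduces a perturbed value function, computes its conjugates, and identifies the biconjugate with the lower semicontinuous hull. Its brevity comes from citing the Fenchel–Moreau theorem, which is itself a duality theorem of the kind to be proved. Written out in full, it must separate a point from a closed epigraph, deal with vertical hyperplanes, and treat improper value functions separately.

The proof of Theorem 1 has no value function to conjugate or close. When A is feasible, the test point $q_0$ rules out a vertical hyperplane, and the other points $q_d$ give the bounds $1/\nu$ directly, with no estimate or limiting process. The analysis behind the separation consists of the compactness of a polytope and one derivative, even when $I$ and $J$ are infinite.

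## References

[1] Blair, C. E., "Convex optimization and Lagrange multipliers", Math. Programming 15 (1978), 87–91.

[2] Blair, C. E., R. J. Duffin and R. G. Jeroslow, "A limiting infisup theorem", J. Optim. Theory Appl. 37 (1982), 163–175.

[3] Borwein, J. M., "A note on perfect duality and limiting Lagrangeans", Math. Programming 18 (1980), 330–337.

[4] Borwein, J. M., "The limiting Lagrangian as a consequence of Helly's theorem", J. Optim. Theory Appl. 33 (1981), doi:10.1007/BF00935755.

[5] Duffin, R. J., "Infinite programs", in *Linear Inequalities and Related Systems* (H. W. Kuhn and A. W. Tucker, eds.), Princeton University Press, 1956, 157–170.

[6] Duffin, R. J., "Convex analysis treated by linear programming", Report 72-12, Carnegie-Mellon University, April 1972; published in Math. Programming 4 (1973), 125–143. Statements and numbering are cited from the report.

[7] Goberna, M. A. and M. Volle, "Duality for convex infinite optimization on linear spaces", Optimization Letters (2022), arXiv:2106.14573.

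[8] Golikov, A. I., "On version of Farkas lemma of alternative", arXiv:1512.04032 (2015).

[9] Jeroslow, R. G., "A limiting Lagrangian for infinitely constrained convex optimization in $R^n$", J. Optim. Theory Appl. 33 (1981), doi:10.1007/BF00935754.

[10] Karney, D. F. and T. D. Morley, "Limiting Lagrangians: A primal approach", J. Optim. Theory Appl. 48 (1986), 163–174.

[11] Magnanti, T. L., "A linear approximation approach to duality in nonlinear programming", Report OR 016-73, Operations Research Center, M.I.T., April 1973.

[12] Pomerol, J.-Ch., "A note on limiting infisup theorems", Math. Programming 30 (1984), 238–241.

[13] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.
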